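# Deciding intersection, composition and singleton transitivity for regression graph models

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sequence of regressions can specify a joint distribution of many variables by a few small tables. The pairwise Markov properties of a regression graph are equivalent when this distribution satisfies intersection and composition, and pathways of dependence can be traced when it also satisfies singleton transitivity. Sadeghi and Wermuth asked for efficient algorithms that decide these three properties. We show that none exist unless P = NP. For discrete models given by rational tables, deciding any one of the three is coNP$^{\rm PP}$-complete. This remains so for binary variables with at most nine regressors each, and with the other two properties known to hold. On trees, each problem is coNP-complete, already for a large but fixed number of levels. The hardness extends to every hereditary property of independence structures that holds for directed acyclic graphs and fails for some discrete model. Finally, composition and singleton transitivity are coNP-complete for Gaussian responses with a single binary context variable.

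## 1 Introduction

Regression graph models describe data that arise in steps. A distribution of context variables is followed by regressions of single or joint responses on variables generated earlier; see Cox & Wermuth (1993), Wermuth & Sadeghi (2012). When each regression involves few variables, the model has a short description, although the joint distribution may have exponentially many cells.

Much of the theory of these models rests on three properties which a distribution need not have. Under intersection and composition, Sadeghi & Wermuth (2016) proved four pairwise Markov properties to be equivalent to each other and hence, by Sadeghi & Lauritzen (2014), to the global one. With singleton transitivity in addition, the graph may be used to trace dependences; see Wermuth (2012). In their final paragraph, Sadeghi and Wermuth pose the problem of finding efficient algorithms that decide these three properties for a distribution generated over a regression graph.

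Known results include the following.

1. All three properties hold for regular Gaussian distributions and for totally positive distributions with full support; see Lněnička & Matúš (2007), Fallat et al. (2017).
2. They hold for positive binary distributions whose concentration graph is a tree; see Becker, Geiger & Meek (2000).
3. They are necessary for faithfulness to a graph, see Sadeghi (2017), and almost all tables over a directed acyclic graph give a faithful distribution, see Meek (1995).
4. Further sufficient conditions for intersection and for composition are surveyed and extended by Boege (2025).

None of these gives a decision procedure for a general model. Completeness results exist for other questions about Bayesian networks, notably for most probable partial configurations, see Park & Darwiche (2004), and for monotonicity, see van der Gaag, Bodlaender & Feelders (2004). We know of no earlier one for the three properties.

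Here, we determine their complexity. For discrete models with rational tables, Theorem 1 shows that each is coNP$^{\rm PP}$-complete in general and coNP-complete on trees, and that each is decidable in polynomial time on trees with a bounded number of leaves. By Theorem 2, no other hereditary property avoids this hardness if it holds for all directed acyclic graphs and excludes at least one discrete model. Theorem 3 shows that one binary context variable turns composition and singleton transitivity, which are automatic for Gaussian distributions, into coNP-complete questions.

The main difficulty is that the properties refer to all conditioning sets. It is not enough to hide a hard problem in one independence statement, because an unintended cancellation elsewhere in the model could produce a violation. We therefore construct models in which every independence statement is known, and in which a prescribed pattern of independences appears exactly when a hard problem has a solution. The construction uses the direct products of Geiger & Pearl (1993) and the duplication argument of Ginibre (1970).

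Section 2 contains definitions. Section 3 treats discrete models and Section 4 treats Gaussian responses. Section 5 discusses the scope of the results.

## 2 Definitions and concepts for regression graph models

A regression graph $G$ with node set $N$ has full lines among context nodes, dashed lines within joint responses, and arrows from regressors to responses. Deleting the arrows leaves connected components $g$. A distribution $P$ generated over $G$ satisfies the global Markov property of $G$ and factorizes as $\prod_g p(x_g\mid x_{{\rm par}(g)})$, where ${\rm par}(g)$ is the set of parents of nodes in $g$.

A *discrete model* consists of $G$ and of these factors, for variables with finitely many levels. The factors are given as full tables of rational numbers written in binary. The model is *positive* if every cell of $P$ has positive probability. Its *width* is the treewidth of the undirected graph in which each set $g\cup{\rm par}(g)$ is made complete.

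Our lower bounds use only directed acyclic graphs, which are the regression graphs without lines. A *directed tree* is a connected one in which each node has at most one parent. Its *leaves* are the nodes with one neighbour. We write $a\perp b\mid c$ for conditional independence in $P$, and $ab$ for $a\cup b$. A directed acyclic graph is *edge-minimal* for $P$ if $i\perp j\mid{\rm par}(i)\setminus j$ fails for every arrow $j\to i$.

In a directed acyclic graph, a path is *connecting* given $c$ if each of its colliders is in $c$ or has a descendant in $c$, and none of its other nodes is in $c$. The set $c$ *separates* $a$ from $b$ if no such path joins them. We use three standard facts.

- A set $c$ separates $i$ from $j$ if and only if it meets every $ij$-path in the moral graph of the smallest ancestral set containing $ijc$. Every separation is an independence of each distribution that factorizes over the graph. See Lauritzen et al. (1990).
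- Two graphs with the same adjacencies and the same unshielded colliders have the same separations; see Verma & Pearl (1990).
- Separation satisfies properties $(i)$ to $(vii)$ of the next section; see Sadeghi (2017), Propositions 1 and 2.

The distribution is *faithful* to the graph if its independences are exactly the separations.

The *independence structure* of $P$ is the set of its independence statements. For disjoint $T,c\subseteq N$, the *minor* of a structure on $T$ given $c$ consists of the statements $a\perp b\mid d$, with $a,b,d\subseteq T$, for which $a\perp b\mid dc$ is in the structure; see Matúš (1997). A property of structures is *hereditary* if it is unaffected by relabelling and passes to all minors.

The class NP$^{\rm PP}$ consists of the problems solvable in nondeterministic polynomial time with an oracle for #P, that is for counting. The class coNP$^{\rm PP}$ consists of their complements. Both contain the polynomial hierarchy; see Toda (1991). Our reductions are polynomial-time many-one reductions from the following problems.

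- **E-MAJSAT.** Given a Boolean formula $\phi(\alpha,\beta)$, is there an assignment $\alpha$ for which more than half of the assignments $\beta$ satisfy $\phi$? This is NP$^{\rm PP}$-complete; see Littman, Goldsmith & Mundhenk (1998).
- **SUBSET PRODUCT.** Given positive integers $q_1,\dots,q_m$, is $q_m=\prod_{e\in I}q_e$ for some $I\subseteq\{1,\dots,m-1\}$?
- **PARTITION.** Given positive integers $q_1,\dots,q_m$, do some of them sum to half of the total?

The last two are NP-complete; see Garey & Johnson (1979).

## 3 Deciding the three properties for discrete models

Every distribution satisfies $(i)$ symmetry, $(ii)$ decomposition, $(iii)$ weak union and $(iv)$ contraction. The last three together say that $a\perp bd\mid c$ holds if and only if $a\perp b\mid dc$ and $a\perp d\mid c$. The properties to be decided are, for disjoint sets $a,b,c,d$ and distinct nodes $i,j,k\notin c$:

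- $(v)$ intersection: $a\perp b\mid dc$ and $a\perp d\mid bc$ imply $a\perp bd\mid c$;
- $(vi)$ composition: $a\perp b\mid c$ and $a\perp d\mid c$ imply $a\perp bd\mid c$;
- $(vii)$ singleton transitivity: $j\perp k\mid c$ and $j\perp k\mid ic$ imply $i\perp j\mid c$ or $i\perp k\mid c$.

All three are hereditary. A structure satisfying $(i)$ to $(iv)$ is determined by its *elementary* statements $i\perp j\mid c$. It satisfies $(v)$, or $(vi)$, as soon as it does so for single nodes $a=i$, $b=j$, $d=k$; see Boege (2025), Section 2.

**Theorem 1.** *Fix one of the properties $(v)$, $(vi)$, $(vii)$, and consider the problem of deciding whether a discrete model satisfies it.*

*(a) The problem is* coNP$^{\rm PP}$*-complete. It remains so for binary models on edge-minimal directed acyclic graphs with at most nine parents per node, even when the other two properties are known to hold.*

*(b) For models of bounded width, it is in* coNP. *It is* coNP*-complete for directed trees with at most $2^{36}$ levels per variable, and also for binary models of width at most 12.*

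*(c) For directed trees with a bounded number of leaves, it is solvable in polynomial time.*

*For $(vi)$ and $(vii)$, the hardness in (a) and (b) holds for positive models.*

The exception in the last sentence is necessary, since positive models satisfy $(v)$.

**Theorem 2.** *Let a hereditary property hold for the separation structure of every directed acyclic graph, and let it fail for some discrete model $Q$. Then deciding it is* coNP$^{\rm PP}$*-hard for directed acyclic graphs with bounded numbers of levels and parents, and* coNP*-hard for directed trees with a bounded number of levels. The bounds depend only on $Q$. If $Q$ is positive, both statements hold for positive models. If $Q$ is binary, the first holds for binary models.*

For instance, Theorem 2 applies to the property of having the same independences as some regular Gaussian distribution.

A small Gaussian example shows the idea behind the proofs. Let $Z_1,Z_2,Z_3$ be independent with variances $1,2,3$. Let $X_t=Z_1+Z_2+Z_3+\varepsilon_t$ for $t=1,2$, where the errors are independent of the $Z$'s and have covariance $-3$. Given $Z_c$, the covariance of $X_1$ and $X_2$ is $\sum_{e\notin c}{\rm var}(Z_e)-3$. It vanishes just for $c=\{3\}$ and $c=\{1,2\}$, so finding an independence amounts to solving an arithmetic problem. We have to turn such a coincidence into a prescribed violation, and to exclude all other coincidences.

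We first define the arithmetic problems. A *selection problem* has variables $z=(z_1,\dots,z_m)\in\{\pm1\}^m$. For each $e=1,\dots,m$, it has a function $\gamma_e(z)$ and a list $\Psi_e$ of one or two functions of $z$, all with rational values in $[-1,1]$. A *selection* picks one $\psi_e$ from each $\Psi_e$. It is a *zero selection* if
$$F=2^{-m}\sum_z\prod_{e=1}^m\gamma_e(z)\psi_e(z)$$
equals zero. We need two types.

- In the *circuit type*, $\gamma_e\equiv1$, and each function in the lists is given as a table of at most three of the variables.
- In the *chain type*, $\gamma_1\equiv1$, $\gamma_e$ is the indicator of $z_e=z_{e-1}$ for $e>1$, and the functions in $\Psi_e$ depend only on $z_e$.

**Lemma 1.** *Deciding whether a zero selection exists is* NP$^{\rm PP}$*-hard for the circuit type. It is* NP*-hard for the chain type, and for the circuit type with all functions depending only on $z_1$.*

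*Proof.* Take an instance $\phi(\alpha,\beta)$ of E-MAJSAT in which $\beta$ has $n$ bits. Build a circuit, with at most two inputs per gate, which reads $\alpha$, $\beta$, a further bit $\beta_0$ and an $(n-1)$-bit integer $k$. If $\beta_0=0$ it returns $\phi(\alpha,\beta)$. If $\beta_0=1$ it tests whether $\beta<k$, reading $\beta$ as an integer.

For fixed $(\alpha,k)$, the circuit accepts $k+\#\{\beta:\phi(\alpha,\beta)\}$ of the $2^{n+1}$ pairs $(\beta_0,\beta)$. Some $k<2^{n-1}$ makes this number $2^n$ exactly when more than $2^{n-1}$ assignments $\beta$ satisfy $\phi$.

Give each input bit and each gate a variable $z_e$, with $+1$ for true, and define the lists as follows.

- For a gate, $\Psi_e$ contains only the indicator that the gate is evaluated correctly.
- For a bit of $\alpha$ or $k$, it contains the indicators of $z_e=1$ and of $z_e=-1$.
- For a bit of $(\beta_0,\beta)$, it contains only the constant 1.

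Add one more index whose list contains only the variable of the output gate. A selection then fixes $(\alpha,k)$, and $F$ is a positive multiple of the number of accepted pairs minus the number of rejected pairs. This proves the first claim.

For SUBSET PRODUCT, write a function of one sign as $(\psi(1),\psi(-1))$. Let $\Psi_e$ consist of $(1,1)$ and $(1/q_e,1)$ for $e<m$, and let $\Psi_m$ consist of $(1,-1/q_m)$. Apply these functions to $z_e$ in the chain type and to $z_1$ in the circuit type. In both cases, $F$ is a positive multiple of $\prod_{e\in I}q_e^{-1}-q_m^{-1}$, where $I$ records the second choices. ∎

The lower bounds will follow from the next result.

**Proposition 1.** *Fix a set $T$ of at least two nodes and a non-empty finite list $\mathcal Q$ of discrete distributions of $X_T$ with rational probabilities. Let $\mathcal J$ be the set of independences common to all of them. From a selection problem of either type, one can compute in polynomial time a discrete model on an edge-minimal directed acyclic graph $G$, with $T\subset N$, in which $i\perp j\mid c$ holds if and only if $c$ separates $i$ from $j$ or*
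$$i,j\in T,\qquad c\setminus T\in\mathcal C,\qquad (i\perp j\mid c\cap T)\in\mathcal J.\tag{1}$$
*Here $\mathcal C$ is a family of non-empty subsets of $N\setminus T$, all of the same size, one for each zero selection. The minor on $T$ given any member of $\mathcal C$ is $\mathcal J$. The numbers of levels and parents are bounded in terms of $\mathcal Q$, and the model is positive if all members of $\mathcal Q$ are. Moreover:*

*(a) For the circuit type, the nodes of $T$ are mutually adjacent, have the same parents outside $T$ and have no children outside $T$. The model is binary if all members of $\mathcal Q$ are.*

*(b) For the chain type, $G$ is a directed tree.*

In particular, the model is faithful when there is no zero selection. The proof needs three lemmas. The first expresses zero selections by conditional means.

Let $W$ be a set of $\pm1$-valued variables $z_e,u_e,o_e$ and $y_{e\psi}$, for $e=1,\dots,m$ and $\psi\in\Psi_e$, and put $o_0=1$. We define positive distributions $R_1,R_2,R_3$ on $W$. In each, the $z_e$ and $u_e$ are independent and uniform. Then $o_1,\dots,o_m$ and the $y_{e\psi}$ are generated one at a time, with the following means given all variables generated before. The last column defines three constants.

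| $l$ | mean of $o_e$ | mean of $y_{e\psi}$ | $\mu_l$ |
|---|---|---|---|
| 1 | $(o_{e-1}+u_e+z_e)/4$ | $0$ | $4^{-m}$ |
| 2 | $o_{e-1}u_e/2$ | $u_e/2$ | $4^{-m}$ |
| 3 | $o_{e-1}u_e\gamma_e(z)/2$ | $u_e\psi(z)/2$ | $0$ |

For $c\subseteq W$, let $M_l$ be the conditional mean of $o_m$ given $X_c$ under $R_l$. Call $c$ *critical* if $|M_l|=\mu_l$ for all values of $X_c$ and for $l=1,2,3$.

**Lemma 2.** *The critical sets are exactly the sets $\{y_{1\psi_1},\dots,y_{m\psi_m}\}$ given by zero selections.*

*Proof.* **The condition for $R_1$.** Here $E(o_m)=4^{-m}=\mu_1$. So $|M_1|\equiv\mu_1$ forces $M_1\equiv\mu_1$, and then $o_m$ is uncorrelated with every variable in $c$. If $\xi$ is one of $z_e,u_e,o_e$, then
$${\rm cov}(o_m,\xi)=4^{e-m}{\rm cov}(o_e,\xi)>0.$$
The $y$'s, on the other hand, are jointly independent of $o_m$. Thus the condition holds if and only if $c$ contains only $y$'s.

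**The condition for $R_2$.** For such a set $c$,
$$M_2=2^{-m}\prod_eE(u_e\mid X_{c_e}),$$
where $c_e$ consists of the variables $y_{e\psi}$ in $c$. The factor for $e$ is zero if $c_e$ is empty. It is $\pm1/2$ if $c_e$ has one element. If $c_e$ has two elements, it is zero when they disagree. Thus the condition holds if and only if $c$ comes from a selection.

**The condition for $R_3$.** For a selection, $X_c$ is uniform on $\{\pm1\}^m$. Averaging over the $u_e$ gives
$$E\{o_m1(X_c=x)\mid z\}=2^{-m}\prod_e\frac{x_e\gamma_e(z)\psi_e(z)}4 .$$
Hence $M_3=4^{-m}F\prod_ex_e$, which vanishes if and only if $F=0$. ∎

The second lemma gives explicit faithful distributions. In the *parity distribution* of a directed acyclic graph,
$$X_v=\xi_v\prod_{w\in{\rm par}(v)}X_w,$$
where the $\xi_v$ are independent signs, equal to $1$ with probability $3/4$.

**Lemma 3.** *If there is at most one directed path between any two nodes, the parity distribution is faithful.*

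*Proof.* Suppose that $c$ does not separate $i$ from $j$. We show that $X_i$ and $X_j$ have positive covariance given that all variables in $c$ equal 1.

For a node $v$, let $A_v$ be the set of nodes $w\notin c$ with a directed path to $v$, possibly of length zero, that has no inner node in $c$. Write $\xi_A=\prod_{w\in A}\xi_w$. Since directed paths are unique, $A_v\setminus v$ is the disjoint union of the sets $A_w$ with $w\in{\rm par}(v)\setminus c$.

By induction along the arrows, all variables in $c$ equal 1 if and only if $\xi_v=\xi_{A_v}$ for all $v\in c$, and then $X_v=\xi_{A_v}$ for all $v\notin c$. Given this event, the distribution of $\xi=(\xi_w)_{w\notin c}$ is proportional to $\prod_{B\in\mathcal B}(2+\xi_B)$. The list $\mathcal B$ consists of the singletons outside $c$ and of the sets $A_v$, $v\in c$.

Following Ginibre (1970), write an independent copy of $\xi$ as the coordinatewise product $\xi\tau$. The covariance is then a positive multiple of
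$$\sum_\tau(1-\tau_{A_i})(1-\tau_{A_j})\sum_\xi\xi_{A_i}\xi_{A_j}\prod_{B\in\mathcal B}(2+\xi_B)(2+\xi_B\tau_B).\tag{2}$$
The factor for $B$ is $5+4\xi_B$ if $\tau_B=1$, and it is $3$ otherwise. Every monomial has a non-negative sum over $\xi$. So all terms in the expansion of (2) are non-negative, and it suffices to find a positive one.

Take a connecting path from $i$ to $j$. Replace each collider by the first node of $c$ on a directed path from it, which may be the collider itself. Each segment of the path between consecutive colliders or endpoints has a source outside $c$, from which directed paths lead to both ends of the segment. We thus obtain a sequence $i=v_0,v_1,\dots,v_n=j$, with inner members in $c$, in which consecutive sets $A_{v_l}$ intersect.

Choose a shortest such sequence, so that non-consecutive sets are disjoint. Pick $w_l\in A_{v_{l-1}}\cap A_{v_l}$ for $l=1,\dots,n$, and let $\tau=-1$ exactly at these $n$ nodes. Then $\tau_{A_i}=\tau_{A_j}=-1$, and $\tau_{A_{v_l}}=1$ for $0<l<n$.

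Each $w_l$ lies in exactly two of the sets. Hence $\prod_{l=0}^n\xi_{A_{v_l}}=\xi_U$ for a set $U$ on which $\tau=1$. In (2), choose the summand $4\xi_B$ for the inner sets $A_{v_l}$ and for the singletons of $U$, and choose the constant in all other factors. Together with $\xi_{A_i}\xi_{A_j}$, this gives a positive constant. ∎

We next combine several distributions generated over one graph. In their *direct product*, each node carries one coordinate from each distribution, and the distributions are sampled independently. The product is generated over the same graph. It has exactly the independences common to all factors, because conditional mutual information adds over the factors; see Geiger & Pearl (1993).

The third lemma achieves the same effect with binary variables.

**Lemma 4.** *Fix $L$ and $r$ with $2^r\ge L+r+1$. Let $P_1,\dots,P_L$ be binary models on a directed acyclic graph $D$. Form $D^+$ by adding a set $S$ of $r$ mutually adjacent nodes, each a parent of every node of $D$. One can compute in polynomial time a binary model on $D^+$ in which $i\perp j\mid c$ holds if and only if $S\subseteq c$ and $i\perp j\mid c\setminus S$ holds in all of $P_1,\dots,P_L$. It is positive if they all are.*

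*Proof.* Assign a distribution $P_\sigma$ to each value $\sigma\in\{0,1\}^r$ of $X_S$. For $\sigma=0$, let the variables of $D$ be independent and equal to 1 with probability $1/3$. For the $r$ unit vectors, use the same with probability $2/3$. Assign $P_1,\dots,P_L$ to the remaining values, using each at least once.

For any positive distribution $\pi$ of $X_S$, the distribution $\pi_\sigma P_\sigma(x)$ is generated over $D^+$, and the claim holds whenever $S\subseteq c$. It remains to choose $\pi$ so that all statements with $S\not\subseteq c$ fail.

Fix such a statement. Let $A$ and $B$ be the events $X_i=1$ and $X_j=1$. Let $E$ be the event that the variables in $c\cap S$ equal 0 and those in $c\setminus S$ equal 1. Independence requires that
$$\Delta=\Pr(A\cap B\cap E)\Pr(E)-\Pr(A\cap E)\Pr(B\cap E)$$
vanish. Now $\Delta$ is a quadratic form in $\pi$, and it is not the zero form:

- If $i,j\notin S$, choose $s\in S\setminus c$ and put mass $1/2$ on $0$ and on the unit vector of $s$. Given $E$ and $X_s$, the events $A,B$ are independent, and both probabilities increase strictly with $X_s$. So $\Delta>0$.
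- If exactly one of $i,j$ is in $S$, call it $s$. The same choice gives $\Delta>0$.
- If $i,j\in S$, put mass $1/2$ on each of their unit vectors. Then $\Delta<0$.

Let $K$ be the product of the denominators of all entries in the tables of the $P_\sigma$. The coefficients of $K^2\Delta$ are integers of absolute value at most $2K^2$.

Number the values of $\sigma$ by $\nu=0,\dots,2^r-1$, and substitute $\lambda^{\nu+2^{r+1}\nu^2}$ for $\pi_\sigma$. The sum of two such exponents determines $\nu+\nu'$ and $\nu^2+\nu'^2$, hence the unordered pair $\nu,\nu'$. So $K^2\Delta$ becomes a non-zero polynomial in $\lambda$ with the same coefficients.

A positive integer root must divide the lowest non-zero coefficient. Therefore $\lambda=2K^2+1$ is a root for none of the statements. Normalizing these powers of $\lambda$ gives the required $\pi$. It has polynomially many bits because $r$ is fixed. ∎

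*Proof of Proposition 1.* We define a graph $G_0$ and a bounded number of distributions over it, called regimes. We then find their common independences and combine them.

**The graph.** For the circuit type, $G_0$ has node set $W\cup T$.

- The nodes $z_e$ and $u_e$ have no parents.
- The parents of $o_e$ are $z_e$, $u_e$ and, for $e>1$, $o_{e-1}$.
- The parents of $y_{e\psi}$ are $u_e$ and the at most three arguments of $\psi$.
- The nodes of $T$ form a complete acyclic subgraph, and each is a child of $o_m$.

For the chain type, $G_0$ is the directed tree with arrows $h_1\to h_2\to\dots\to h_{m+1}$, arrows $h_e\to y_{e\psi}$, and arrows $h_{m+1}\to t$ for $t\in T$.

In both cases, the nodes of $T$ have a single, common parent $w$ outside $T$, and no children outside $T$.

**The regimes.** There are three kinds.

*Parity regimes.* For $t\in T$, obtain $G_t$ from $G_0$ by deleting all arrows that meet $T\setminus t$, and take its parity distribution. Lemma 3 applies to $G_t$. This is clear for the tree. For the circuit type, the $y$'s have no children, their parents have no parents, and after deleting the $y$'s each node of $G_t$ has at most one child.

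*Test regimes.* For each pair $\{i,j\}\subseteq T$ and each $l=1,2,3$, let $X_W$ have distribution $R_l$, and let $X_T\in\{\pm1\}^T$ have the conditional distribution
$$p(x_T\mid x_W)=2^{-|T|}\Big\{1+\frac{o_m(x_i+x_j)}4+\frac{\mu_l^2x_ix_j}{16}\Big\}.\tag{3}$$
The other variables of $T$ are then independent of each other and of everything else. For $c\subseteq W$,
$${\rm cov}(X_i,X_j\mid X_c)=(\mu_l^2-M_l^2)/16.\tag{4}$$

*Planted regimes.* For each $Q\in\mathcal Q$, let $X_T$ have distribution $Q$, and let $X_W$ be uniform and independent of $X_T$.

For the circuit type, all regimes are generated over $G_0$. For the chain type, the test and planted regimes have to be placed on the tree. Let $h_e$ carry $(z_e,u_e,o_e)$ for $e\le m$. By the definition of the chain type, $X_W$ then factorizes as required.

Let $h_{m+1}$ carry a new vector $\tilde X_T$. Obtain $X_T$ from it by replacing each coordinate, independently and with probability $\epsilon$, by a uniformly chosen level. This acts on distributions by a linear map $H_\epsilon$, which preserves total mass and tends to the identity as $\epsilon\to0$. Give $\tilde X_T$ the conditional distribution $H_\epsilon^{-1}p(\cdot\mid o_m)$, so that the distribution of $(X_W,X_T)$ is unchanged.

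The probabilities in (3) are at least $2^{-|T|}\cdot7/16$. Hence one rational $\epsilon>0$, depending only on $\mathcal Q$, gives positive tables for all test regimes and for all positive $Q$. For any other $Q$, take $\epsilon=0$.

**The common independences.** Let $\mathcal C$ be the family of critical sets. We claim that $i\perp j\mid c$ holds in all regimes if and only if it is a separation in $G_0$ or satisfies (1). Separations hold in every regime, so suppose that $c$ does not separate $i$ from $j$.

First let $i,j$ not both be in $T$. Choose $t\in T$ among $i,j$ if possible, otherwise in $c$ if possible, and otherwise arbitrarily. The smallest ancestral sets containing $ijc$ in $G_0$ and in $G_t$ then agree outside $T$, and so do their moral graphs.

In the moral graph for $G_0$, the only neighbour of $T$ is $w$. A shortest $ij$-path avoiding $c$ therefore stays outside $T$, except for the edge between $w$ and $t$ when $t$ is an endpoint. This path is also present for $G_t$. By Lemma 3, the statement fails in a parity regime.

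Now let $i,j\in T$. In the tree, $h_{m+1}\notin c$. So for either type, the nodes of $c\setminus T$ carry a subset of $W$. Two binary variables are independent exactly when they are uncorrelated. By (4) and Lemma 2, the statement holds in the three test regimes for $\{i,j\}$ if and only if $c\setminus T\in\mathcal C$. It holds in all planted regimes if and only if $(i\perp j\mid c\cap T)\in\mathcal J$. Thus (1) is necessary.

Conversely, given a critical set, the variables of $T$ are mutually independent in every test regime, by (4). They are so in every parity regime too, where all but one of them are isolated. Thus (1) is sufficient.

**Combining the regimes.** For the circuit type with binary $\mathcal Q$, apply Lemma 4, put $G=G_0^+$, and add $S$ to each member of $\mathcal C$. A set $c$ separates two nodes in $G_0^+$ if and only if $S\subseteq c$ and $c\setminus S$ separates them in $G_0$. In all other cases, take the direct product and put $G=G_0$. Either way, the elementary independences are as stated.

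No set $c$ with $c\setminus T\in\mathcal C$ separates two nodes of $T$. So the minor given a member of $\mathcal C$ has the same elementary statements as $\mathcal J$, and hence equals $\mathcal J$.

Each member of $\mathcal C$ contains a node $y_{e\psi}$, and these nodes are not parents. So for an arrow $j\to i$, the statement $i\perp j\mid{\rm par}(i)\setminus j$ is not a separation and does not satisfy (1). Thus $G$ is edge-minimal.

There are $|T|+3\binom{|T|}2+|\mathcal Q|$ regimes. Their tables have bounded size and entries with polynomially many bits, and they are positive if all members of $\mathcal Q$ are. This gives the remaining assertions. ∎

*Proof of Theorem 2.* Apply Proposition 1 with $\mathcal Q=\{Q\}$. Without a zero selection, the independence structure is the separation structure of $G$, so the property holds. With a zero selection, the structure of $Q$ is a minor, so the property fails. Now use Lemma 1. ∎

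*Proof of Theorem 1.* **Upper bounds.** Clear the denominators of the tables, and let $f(x)$ be their product. Use the same letter for its marginal sums. Then $a\perp b\mid c$ holds if and only if
$$\sum_{x_a,x_b,x_c}\{f(x_{abc})f(x_c)-f(x_{ac})f(x_{bc})\}^2=0.$$
Expanding the square gives three sums. Each is a sum of $f(x^1)f(x^2)f(x^3)f(x^4)$ over those quadruples of configurations in which, at each node, certain of the four copies agree. Each is therefore a #P function of the input.

A violation of the property can be guessed and then verified by at most four independence tests. So the problem is in coNP$^{\rm PP}$.

Now regard the four copies at a node as one variable. The three sums become sums of products of tables on the original sets of nodes, with additional constraints at single nodes. For bounded width, they are computed in polynomial time by summation along a tree decomposition. So the problem is then in coNP.

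For (c), consider nodes $i,j,k$ and a set $c$ in a directed tree with at most $\ell$ leaves. Let $c'$ consist of the nodes of $c$ joined to $i$, $j$ or $k$ by a path with no inner node in $c$. Each is the first node of $c$ on a path from $i$, $j$ or $k$ to a leaf, so $|c'|\le3\ell$.

The tree has no colliders, and so $c'$ separates $ijk$ from $c\setminus c'$. The distribution of $X_{ijk}$ given $X_c$ is thus the same as that given $X_{c'}$. It suffices to check the polynomially many instances with $|c|\le3\ell$.

**Lower bounds.** Take $T=\{1,2,3\}$ and the following lists of distributions on $\{\pm1\}^3$.

| property | list $\mathcal Q$ | elementary statements of $\mathcal J$ |
|---|---|---|
| $(v)$ | $X_1=X_2=X_3$, uniform | $1\perp2\mid3,\quad1\perp3\mid2,\quad2\perp3\mid1$ |
| $(vi)$ | $(2+x_1x_2x_3)/16$ | $1\perp2,\quad1\perp3,\quad2\perp3$ |
| $(vii)$ | $(2+x_1x_3)/16$ and $(2+x_2x_3)/16$ | $1\perp2,\quad1\perp2\mid3$ |

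In each row, $\mathcal J$ violates the named property. It satisfies the other two because their premises never hold. By Proposition 1, the constructed model has the named property if and only if there is no zero selection. Lemma 1 gives the hardness. The last two lists are positive.

It remains to check the constants. There are 3 parity regimes, 9 test regimes and at most 2 planted regimes. So $r=5$ suffices in Lemma 4, and each node has at most $4+5=9$ parents. In the tree, each variable has at most $2^3\cdot8^{11}=2^{36}$ levels.

For the circuit type with functions of $z_1$ only, delete the nine nodes of $\{z_1\}\cup S\cup T$ from the moral graph. What remains is a chain of cliques contained in the sets $\{o_{e-1},z_e,u_e,o_e\}$, with pendant edges to the $y$'s. It has treewidth at most 3, so the model has width at most 12.

**The other two properties.** For the circuit type, we show that the model satisfies each of $(v)$ to $(vii)$ that $\mathcal J$ satisfies. Consider an instance with single nodes whose premises hold. If both premises are separations, then so is the conclusion. We may therefore assume that one premise satisfies (1). Recall that two nodes of $T$ are never separated.

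For $(vii)$, it follows that $j,k\in T$ and that both premises satisfy (1). The members of $\mathcal C$ have equal size, so $i\in T$. The instance then lies within a minor equal to $\mathcal J$, and its conclusion holds.

For $(v)$ and $(vi)$, we may assume by symmetry that the premise for the pair $i,j$ satisfies (1). If $k\in T$, the instance again lies within a minor equal to $\mathcal J$.

If $k\notin T$, the other premise is a separation of $k$ from $i$, by $jc$ or by $c$. Exchanging $i$ and $j$ preserves adjacencies and unshielded colliders. Hence $k$ is also separated from $j$, by $ic$ or by $c$ respectively. Since separation satisfies $(v)$ and $(vi)$, the set $c$ separates $k$ from $ij$. Thus both $i\perp k\mid c$ and $i\perp k\mid jc$ hold. Contraction with the premise for $i,j$ gives $i\perp jk\mid c$. ∎

We now return to pairwise Markov properties. For a missing edge between a response $i$ and a later node $j$ in a valid ordering, Sadeghi & Wermuth (2016) require $i\perp j\mid c$ for four choices of $c$. These are the past of the pair $(P1)$, its anteriors $(P2)$, its joint parents $(P3)$, and the parents of $i$ $(P4)$. They prove equivalence under $(v)$ and $(vi)$. Unless P = NP, no efficiently decidable hypothesis that covers the faithful models can replace theirs.

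**Corollary 1.** *Let a condition on discrete models hold for every model that is faithful to its directed acyclic graph. Suppose it guarantees that $(P1)$ to $(P4)$ are equivalent for the distribution, with respect to every ordered regression graph on the same nodes. Then deciding the condition is* coNP$^{\rm PP}$*-hard, even for positive binary models.*

*Proof.* Use the circuit type and the list for $(vi)$. Without a zero selection, the model is faithful and the condition holds.

Otherwise take $c\in\mathcal C$. Then $1\perp2\mid c$ and $1\perp3\mid c$ hold, but $1\perp2\mid3c$ fails. Order the nodes outside $Tc$ first, then $1,2,3$, and then the nodes of $c$. Draw an arrow from each node to every earlier one, except from 2 to 1 and from 3 to 1. For this graph, $(P4)$ consists of the two true statements, while each of $(P1)$, $(P2)$, $(P3)$ contains the false one. So the condition fails. ∎

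## 4 Gaussian responses with one binary context variable

Let a context variable $s$ take the values 1 and 2 with positive probabilities. Given $s$, let the responses have a regular Gaussian distribution. The input consists of the two mean vectors and the two covariance matrices, with rational entries. Intersection holds because the density is positive.

The related problem of finding a regression that is invariant across two environments is NP-hard; see Gu et al. (2025). Here we need to control all independence statements at once.

**Theorem 3.** *For Gaussian responses with one binary context variable, deciding $(vi)$ and deciding $(vii)$ are both* coNP*-complete.*

*Proof.* **Upper bound.** Let $i,j$ be responses and $c$ a set of responses. Then $i\perp j\mid cs$ holds if and only if the partial covariance vanishes at both levels of $s$. Also, $i\perp s\mid c$ holds if and only if the regression of $i$ on $c$ has the same intercept, slopes and residual variance at both levels. We claim that
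$$i\perp j\mid c\iff i\perp j\mid cs\ \text{ and }\ (i\perp s\mid c\ \text{ or }\ j\perp s\mid c).\tag{5}$$
The implication from right to left follows by contraction and decomposition.

For the converse, fix $x_c$. By continuity, the conditional density of $(X_i,X_j)$ factorizes at every $x_c$. It is a mixture, with positive weights, of Gaussian densities $\varphi_1,\varphi_2$. Let $f_s$ and $g_s$ be the margins of $\varphi_s$.

If $f_1\ne f_2$ and $g_1\ne g_2$, the product of the margins of the mixture is a positive combination of four distinct Gaussian densities. This is impossible, because distinct Gaussian densities are linearly independent; see Yakowitz & Spragins (1968).

The sets of $x_c$ with $f_1=f_2$ and with $g_1=g_2$ are affine subspaces, possibly empty, and they cover the space. So one of them is the whole space. This gives $i\perp s\mid c$ or $j\perp s\mid c$. By linear independence again, each $\varphi_s$ is one of the products $f_{s'}g_{s''}$, so $i\perp j\mid cs$. This proves (5).

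Every elementary statement can thus be decided by rational linear algebra, and both problems are in coNP.

**Construction.** Take an instance $q_1,\dots,q_m$ of PARTITION. Put $v_e=\delta q_e/(q_1+\dots+q_m)$, where $\delta>0$ is a small rational constant. All requirements on $\delta$ below concern only $3\times3$ matrices, so $\delta$ does not depend on the instance.

Let $\Omega_s$ be the $3\times3$ matrix with unit diagonal, entries $1/2$ in positions $(s,3)$ and $(3,s)$, and zeros elsewhere. Let $J$ denote a matrix of ones. Given $s$, take independent variables
$$Z_e\sim N(0,sv_e),\quad e=1,\dots,m,\qquad\varepsilon\sim N_3(0,\Gamma_s),\quad\Gamma_s=\Omega_s-s\delta J/2,$$
and put $X_t=Z_1+\dots+Z_m+\varepsilon_t$ for $t\in T=\{1,2,3\}$.

This distribution is generated over the graph in which $s$ is a parent of all nodes, each $Z_e$ is a parent of all of $T$, and $T$ is complete. The only elementary separations are those of two $Z$'s by a set that contains $s$ and no node of $T$.

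Let $c$ be a set of $Z$'s. Given $s$ and $Z_c$, each $X_t$ has mean $\sum_{e\in c}Z_e$, and the covariance matrix of $X_T$ is
$$\Omega_s+s\eta J,\qquad\eta=\sum_{e\notin c}v_e-\delta/2,\qquad|\eta|\le\delta/2.$$
A partition exists if and only if $\eta=0$ for some $c$.

**If a partition exists.** Take $c$ with $\eta=0$. Then $s\perp1\mid c$ and $s\perp3\mid c$, but the conditional covariance of $X_1$ and $X_3$ changes with $s$. So $(vi)$ fails. Further, $1\perp2\mid cs$ and $1\perp2\mid3cs$ hold, while $1\perp3\mid cs$ and $2\perp3\mid cs$ do not. So $(vii)$ fails.

**If no partition exists.** Now $\eta\ne0$ for every $c$. We show that the distribution is faithful, so that both properties hold. Let the responses in a conditioning set be $cd$, where $c$ is a set of $Z$'s and $d\subseteq T$.

*Two nodes of $T$, given $cds$.* The partial covariance of the pair $1,3$ at $s=1$ is close to $1/2$, and so is that of $2,3$ at $s=2$. For the pair $1,2$ at $s=1$, it is $\eta$ if $d=\emptyset$, and $\eta/(2+2\eta)$ if $d=\{3\}$. None of these is zero.

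*A node $t\in T$ and $s$, given $cd$.* If $d=\emptyset$, the residual variances $1+s\eta$ differ. If $td=\{1,2\}$, the slopes $s\eta/(1+s\eta)$ differ. In all other cases, $d$ contains a node $t'$ with $\{t,t'\}$ equal to $\{1,3\}$ or $\{2,3\}$. The slope of $X_{t'}$ is then close to $1/2$ at one level of $s$ and close to 0 at the other.

*Statements involving some $Z_e$ outside $c$.* Put $\theta_e=sv_e$ and $\theta=\sum_{e\notin c}\theta_e$. Let $\kappa$ be the sum of the entries of the inverse of $(\Gamma_s)_{dd}$. It is zero for $d=\emptyset$, positive otherwise, and bounded as $\delta\to0$. Given $s$, $Z_c$ and $X_d$, the remaining $Z$'s have concentration matrix ${\rm diag}(1/\theta_e)+\kappa J$. Their conditional covariances are therefore
$${\rm cov}(Z_e,Z_{e'})=\theta_e1(e=e')-\frac{\kappa\theta_e\theta_{e'}}{1+\kappa\theta}.\tag{6}$$
This has three consequences.

- Two $Z$'s are dependent given $cds$ whenever $d\ne\emptyset$.
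- The conditional variance of $Z_e$ is at most $v_e$ at $s=1$, and at least $2v_e(1-2\kappa\delta)>v_e$ at $s=2$. So $Z_e$ and $s$ are dependent given $cd$.
- For $t\in T\setminus d$, let $b$ be the sum of the slopes in the regression of $\varepsilon_t$ on $\varepsilon_d$. It is close to 0 or to $1/2$. Up to a linear function of $X_d$, the variable $X_t$ equals $(1-b)\sum_eZ_e$ plus a residual independent of the $Z$'s and of $\varepsilon_d$. By (6), its conditional covariance with $Z_e$ is $(1-b)\theta_e/(1+\kappa\theta)\ne0$.

*Two responses, with $s$ not given.* We have shown that no response is independent of $s$ given any set. By (5), no two responses are independent given a set without $s$.

Thus the only elementary independences are the separations. ∎

## 5 Discussion

Intersection, composition and singleton transitivity have been shown to be coNP$^{\rm PP}$-complete for discrete regression graph models. This answers the algorithmic question of Sadeghi & Wermuth (2016) in the negative, unless P = NP. Unless the polynomial hierarchy collapses, there are not even polynomial-time checkable certificates for all cases in which one of the properties holds, or for all cases in which it fails.

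Knowing two of the properties does not help with the third. In particular, singleton transitivity remains coNP$^{\rm PP}$-complete for positive binary compositional graphoids on edge-minimal graphs. For these, the four pairwise Markov properties are known to agree, and only traceability is in question.

The difficulty has two sources. One is the computation of marginal probabilities, and it disappears for bounded width. The other is the search over conditioning sets. It persists on trees, where each response has a single regressor, and for Gaussian responses with two baseline conditions. The hard trees are chains with pendant leaves, whereas plain Markov chains are tractable by Theorem 1(c).

The results are worst-case statements about exactly specified parameters. The constructions use exact cancellations, and some of their dependences are exponentially weak. They are consistent with faithfulness holding for almost all parameters, and they give no bounds for tests based on data.

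The constants 9, 12 and $2^{36}$ have not been optimized. For positive models on edge-minimal trees, two levels make all three properties automatic, by Becker, Geiger & Meek (2000). The smallest number of levels at which composition or singleton transitivity becomes hard on trees remains open.
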